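\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\neff}{n_{\mathrm{eff}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eins}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bphi}{\bar\phi}

\title{Uniform mixing costs confidence but not capacity:\\ minimax learning rates for $\phi$-mixing processes of arbitrary rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines what is lost by learning from a stationary $\phi$-mixing process whose coefficients may decay arbitrarily slowly. The oracle inequality of Hang, Feng, Steinwart and Suykens divides both the capacity of the hypothesis set and the confidence parameter by an ``effective number of observations''. We show that the capacity can always be divided by the true sample size $n$, and that no learning method can achieve the same for the confidence parameter. At confidence $1-e^{-\tau}$, the minimax excess risk is of order $\sqrt{(d+\tau W)/n}$ for classifiers of VC dimension $d$, and of order $(\ln N+\tau W)/n$ for least squares with $N$ hypotheses. If only one coefficient is known to be small, then $W=\exp(\Theta(\sqrt{\ln n}))$. For coefficients of order $(\ln k)^{-\gamma}$ with $\gamma<1/2$, we have $W=\exp(\Theta((\ln n)^{1/2-\gamma}))$. Thus the usual nonparametric i.i.d.\ rates hold for every $\phi$-mixing process, without even a logarithmic loss. The underlying fact is that such a process can substantially inflate variances in only $n^{o(1)}$ directions of $L_2$. We also obtain a comparison with the i.i.d.\ empirical process for arbitrary bounded classes.
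\end{abstract}

\section{Introduction and Motivation}

In this paper, we ask how many independent observations a uniformly mixing sample is worth to a learning method. For i.i.d.\ data, a typical bound on the excess risk has the form $(\ln N+\tau)/n$, where $\ln N$ measures the capacity of the hypothesis set and $e^{-\tau}$ is the failure probability. Hang, Feng, Steinwart and Suykens \cite{HFSS} extended such bounds to all stationary processes that obey Bernstein's inequality with an effective number of observations $\neff$ in place of $n$. Their bound reads $(\ln N+\tau)/\neff$.

Among the dependent processes in \cite{HFSS}, only the $\phi$-mixing ones are assigned $\neff=n$. This rests on Samson's inequality \cite{Samson}, which requires $\sum_k\sqrt{\phi(k)}<\infty$, as do the fast rates in \cite{ALW}. Slower decay is usually treated by coupling blocks of observations with independent ones \cite{Yu}. In this way, \cite{ZTPM} moved the effect of mixing into higher-order terms for least squares over certain classes. Similarly, \cite{DM} showed that sufficiently complex classes keep their i.i.d.\ rates under non-summable polynomial decay. For arbitrary decay, uniform laws of large numbers are known \cite{ND,AN}. For a single function, there are also moment and large deviation bounds \cite{Peligrad,Bryc}, and the variance of partial sums is at most linear if $\sum_k\sqrt{\phi(2^k)}<\infty$ \cite{Ibragimov}.

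However, a coupling pays the mixing coefficient at the block length, so it gives only logarithmic learning rates when the coefficients decay logarithmically. A Bernstein-type inequality followed by a union bound avoids this, but charges every hypothesis for the worst direction of the process. It is therefore unclear how far the $\phi$-mixing results of \cite{HFSS} extend, and whether one number $\neff$ can describe the answer.

Our first contribution is an upper bound that needs no rate of decay. We prove that variances are within a constant factor of their i.i.d.\ bounds outside a subspace of $L_2$ of dimension $n^{o(1)}$. This leads to an oracle inequality of the form
\[
\frac{\ln N}{n}+\frac{\tau}{\neff},\qquad \neff=n^{1-o(1)},
\]
so the price of dependence is additive and does not grow with the hypothesis set. A separate argument extends the result to VC classes, again without logarithmic factors, and to arbitrary bounded classes at the cost of a factor $\ln^2n$.

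Our second contribution is a matching lower bound. We construct two binary processes of prescribed mixing rate that are as hard to distinguish as two coins with biases $\pm\sqrt{\tau/n}$, although their means are much further apart. Hence the additive term is paid by every learning method.

Several ingredients have precedents. Our stopping arguments build on Peligrad's form of the Hoffmann-J{\o}rgensen inequality \cite{Peligrad}. The small number of bad directions has an analogue for Gaussian sequences, where absolute regularity is a Hilbert--Schmidt condition \cite{IR}. The argument for infinite classes combines a potential built from artificial samples, as in smoothed online learning \cite{HHSY}, with a selection procedure in the spirit of \cite{KW}. No novelty is claimed for feedback constructions as such: feedback over many window lengths appears in \cite{BK}, and square-summable influence of the past in \cite{JO}.

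Section \ref{sec:primer} fixes the learning framework. Section \ref{sec:bernstein} states the concentration results and the example, and Section \ref{sec:oracle} the oracle inequality and the minimax rates. Applications and conclusions follow in Sections \ref{sec:appl} and \ref{sec:concl}. The proofs are in the Appendix.

\section{A Primer in Learning from Stationary Processes}\label{sec:primer}

Let $X$ be a standard Borel space and $Y\subset\mathbb R$ be closed. Let $\cZ=(Z_t)_{t\in\mathbb Z}$ be a stationary $X\times Y$-valued process on $(\Omega,\cA,\mu)$ with marginal $P$. We write $Ph=\int h\,dP$ and $P_nh=\frac1n\sum_{t=1}^nh(Z_t)$. A learning method maps $D=(Z_1,\dots,Z_n)$ to a function $f_D:X\to\mathbb R$. For a loss $L\ge0$, put $(L\circ f)(x,y)=L(x,y,f(x))$ and $\cR(f)=P(L\circ f)$, and let $\cR^*$ be the infimum of $\cR$ over measurable $f$. For the oracle inequality we adopt the setting of \cite{HFSS}, writing $\widehat t$ for $t$ clipped to $[-M,M]$.

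\begin{assumption}\label{ass}
We have $L(x,y,\widehat t\,)\le L(x,y,t)$. On $[-M,M]$, the function $L(x,y,\cdot)$ is bounded by $1$ and is $1$-Lipschitz. The value $\cR^*$ is attained by some $f^*$ with $|f^*|\le M$. For some $V\ge1$ and $\vartheta\in[0,1]$, the functions $h_f=L\circ\widehat f-L\circ f^*$ satisfy $Ph_f^2\le V(Ph_f)^\vartheta$ for all $f$ in the hypothesis set $\cF$.
\end{assumption}

For $Y=[-1,1]$, the least squares loss $(y-t)^2/4$ satisfies this with $\vartheta=1$ and an absolute constant $V$.

\begin{definition}
Given $\Upsilon:\cF\to[0,\infty)$ and $\delta\ge0$, a learning method is a $\delta$-approximate clipped regularized empirical risk minimizer ($\delta$-CR-ERM) if $f_D\in\cF$ and
\[
\Upsilon(f_D)+P_n(L\circ\widehat f_D)\le\inf_{f\in\cF}\bigl(\Upsilon(f)+P_n(L\circ f)\bigr)+\delta .
\]
\end{definition}

\begin{definition}
For a family $\cM$ of processes, the minimax excess risk $\mathcal E_{n,\tau}(\cF,\cM)$ is the infimum of all $r$ for which some learning method satisfies
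\[
\mu\Bigl(\cR(f_D)-\inf_{f\in\cF}\cR(f)>r\Bigr)\le e^{-\tau}\qquad\text{for all }\cZ\in\cM .
\]
The method may depend on $\cF$, $\cM$ and $\tau$, and $f_D$ need not lie in $\cF$.
\end{definition}

\section{$\phi$-Mixing Processes and A Uniform Bernstein-type Inequality}\label{sec:bernstein}

\subsection{$\phi$-Mixing Processes of Arbitrary Rate}

\begin{definition}[\bf Mixing Rate]
Let $\cA_t=\sigma(Z_u:u\le t)$. The coefficient $\phi(k)$ is the supremum of $|\mu(B|A)-\mu(B)|$ over $A\in\cA_0$ with $\mu(A)>0$ and $B\in\sigma(Z_u:u\ge k)$. A \textbf{rate} is a non-increasing sequence $\bphi(k)\in[0,1]$ with $\bphi(m_0)\le10^{-4}$ for some $m_0$. The family $\cM(\bphi)$ consists of all stationary processes with $\phi(k)\le\bphi(k)$ for every $k\ge1$.
\end{definition}

Every $\phi$-mixing process, that is, every process with $\phi(k)\to0$, lies in such a family. For $n\ge3$ we put
\begin{equation}\label{neff}
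\Lambda_n=\sum_{k=2}^n\frac{\bphi(k)}{k\sqrt{\ln k}},\qquad W_n=(\ln n)^Ke^{K\Lambda_n},\qquad\neff=\frac n{W_n},
\end{equation}
where $K\ge1$ is an absolute constant fixed in the Appendix. Since $\Lambda_n\le2\sqrt{\ln n}$, we always have $W_n=n^{o(1)}$. Throughout, $c>0$ denotes absolute constants and $C$ denotes constants that depend only on $m_0$. Both may change from line to line.

\subsection{A Uniform Bernstein-type Inequality}

The first result confines the effect of slow mixing to a small subspace.

\begin{thm}\label{thm:rank}
Let $\cZ\in\cM(\bphi)$ and $n\ge3$. There is an orthogonal projection $\Pi$ on $L_2(P)$ of rank at most $CW_n$ such that
\[
\operatorname{Var}\sum_{t=1}^mh(Z_t)\le Cm\bigl(\|h\|_2^2+W_n\|\Pi h\|_2^2\bigr),\qquad h\in L_2(P),\ m\le n .
\]
\end{thm}

This allows us to beat the union bound.

\begin{thm}\label{thm:finite}
Let $\cZ\in\cM(\bphi)$, $n\ge3$ and $\tau\ge1$. Let $\cH$ be a finite set of functions with $Ph^2\le\sigma^2$ and $\|h\|_\infty\le B$. With probability at least $1-e^{-\tau}$,
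\[
\max_{h\in\cH}|P_nh-Ph|\le C\sigma\sqrt{\frac{\ln|\cH|}n+\frac\tau\neff}+CB\,\frac{\ln|\cH|+\tau}n .
\]
\end{thm}

\subsection{Extension to Infinite Classes}

Classes that are not totally bounded in $\|\cdot\|_\infty$ are normally handled by symmetrization, which is unavailable here. The following bounds hold nevertheless. We write $Z_1',Z_2',\dots$ for i.i.d.\ variables with law $P$.

\begin{thm}\label{thm:infinite}
Let $\cZ\in\cM(\bphi)$ and $n\ge3$.

(a) Let $\cS$ be a countable class of sets of VC dimension at most $d$, where $d\ge1$, and let $\tau\ge1$. With probability at least $1-e^{-\tau}$,
\[
\sup_{A\in\cS}|P_n(A)-P(A)|\le C\sqrt{\frac dn+\frac\tau\neff}.
\]

(b) Let $\cH$ be a countable class with $Ph=0$, $Ph^2\le\sigma^2$ and $\|h\|_\infty\le B$. Then
\[
\E\sup_{h\in\cH}|P_nh|\le C(\ln n)^2\,\E\sup_{h\in\cH}\Bigl|\frac1n\sum_{t=1}^nh(Z_t')\Bigr|+\frac{C\sigma}{\sqrt\neff}+\frac{CB}\neff .
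\]
\end{thm}

One logarithm in (b) is necessary. Let $Z_t$ repeat $Z_{t-1}$ with probability $1/2$ and otherwise be drawn uniformly from $[0,1]$, so that $\phi(k)\le2^{-k}$. Cut $[0,1]$ into $n^3$ equal cells, and take the centered indicators of unions of at most $\sqrt n$ cells. The i.i.d.\ expectation is $O(n^{-1/2})$, and the last two terms are smaller. But with probability tending to one, the sample has $\lfloor\sqrt n\rfloor$ disjoint constant stretches of length $\lfloor\frac14\log_2n\rfloor$. The left-hand side is therefore at least $cn^{-1/2}\ln n$ for large $n$.

\subsection{The Effective Number of Observations from Above}

The next example shows that $\neff$ cannot be replaced by $n$ in these results.

\begin{thm}\label{thm:example}
Let $\bphi$ be a rate, $n\ge16$ and $2\le\tau\le\sqrt n$. There are two $\{-1,1\}$-valued processes in $\cM(\bphi)$ with means $\eta$ and $-\eta$, where
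\[
\eta^2\ge c\,\tau e^{c\Lambda_n}/n ,
\]
such that every test between them based on $n$ observations errs with probability greater than $e^{-\tau}$ under one of them.
\end{thm}

Suppose that the Bernstein-type inequality of \cite[Assumption 2]{HFSS} holds on $\cM(\bphi)$ with common constants and effective number $n'$. Testing by the sign of the sample mean and taking $\tau=2$ gives $n'=O(ne^{-c\Lambda_n})$. Table \ref{tab} combines the upper and lower bounds.

\begin{table}[h]
\centering
\caption{Effective Numbers of Observations for the Two Terms}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|l}
\hline
\emph{rate} $\bphi(k)$ & \emph{capacity} & \emph{confidence}\\\hline
a constant in $(0,10^{-4}]$ & $n$ & $n\exp(-\Theta(\sqrt{\ln n}))$\\\hline
$(\ln ek)^{-\gamma}$, $0<\gamma<1/2$ & $n$ & $n\exp(-\Theta((\ln n)^{1/2-\gamma}))$\\\hline
$(\ln ek)^{-1/2}$ & $n$ & $n/(\ln n)^{\Theta(1)}$\\\hline
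any faster rate & $n$ & at least $n/(\ln n)^{O(1)}$\\\hline
\end{tabular}
\end{table}

\section{A Sharp Oracle Inequality and Minimax Rates}\label{sec:oracle}

Put $\Gamma(f)=\Upsilon(f)+\cR(\widehat f\,)-\cR^*$ and $\cF_r=\{f\in\cF:\Gamma(f)\le r\}$. As in \cite{HFSS}, we measure capacity by a bound on covering numbers,
\begin{equation}\label{cover}
\ln\mathcal N(\cF_r,\|\cdot\|_\infty,\varepsilon)\le\varphi(\varepsilon)r^p,\qquad\varepsilon,r>0,
\end{equation}
where we allow $p\in[0,1]$.

\begin{thm}\label{thm:oracle}
Let $\cZ\in\cM(\bphi)$, and suppose that Assumption \ref{ass} and \eqref{cover} hold. Fix $f_0\in\cF$ with $\|L\circ f_0\|_\infty\le B_0$. Let $n\ge3$, $\tau\ge1$, $\varepsilon>0$ and $r\in(0,1]$ satisfy
\begin{equation}\label{radius}
r^{2-\vartheta}\ge CV\Bigl(\frac{\varphi(\varepsilon)r^p}n+\frac\tau\neff\Bigr).
\end{equation}
Then, with probability at least $1-e^{-\tau}$, every $\delta$-CR-ERM satisfies
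\[
\Gamma(f_D)\le C\Bigl(\Upsilon(f_0)+\cR(f_0)-\cR^*+r+\varepsilon+\delta+\frac{B_0\tau}n\Bigr).
\]
\end{thm}

In \cite[Theorem 1]{HFSS}, the terms $\varphi(\varepsilon)r^p$ and $B_0\tau$ are divided by the effective number of observations. Here they are divided by $n$. The next theorem shows that the remaining occurrence of $\neff$ belongs to the problem itself.

\begin{thm}\label{thm:minimax}
Let $\bphi$ be a rate, $n\ge16$ and $2\le\tau\le\sqrt n$.

(a) For the $0$--$1$ loss and every countable set $\cF$ of classifiers with VC dimension $d\in[1,n]$,
\[
c\sqrt{\frac{d+\tau e^{c\Lambda_n}}n}\le\mathcal E_{n,\tau}(\cF,\cM(\bphi))\le C\sqrt{\frac{d+\tau W_n}n}.
\]

(b) Consider least squares with $X$ infinite and $Y=[-1,1]$. Let $\cM_\cF$ consist of the processes in $\cM(\bphi)$ with $f^*\in\cF$. For $2\le N\le2^n$,
\[
c\,\frac{\ln N+\tau e^{c\Lambda_n}}n\le\sup_\cF\mathcal E_{n,\tau}(\cF,\cM_\cF)\le C\,\frac{\ln N+\tau W_n}n,
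\]
where $\cF$ ranges over sets of at most $N$ functions with values in $[-1,1]$.

Both upper bounds are attained by ERM, which uses neither $\bphi$ nor $\tau$.
\end{thm}

\section{Applications to Statistical Learning}\label{sec:appl}

We now return to the learning schemes of \cite{HFSS}.

\begin{example}[ERM]
Suppose only that $\phi(1)\le10^{-4}$, and fix $\tau\ge2$. By Theorem \ref{thm:minimax}(b), learning with two hypotheses is harder than in the i.i.d.\ case by a factor $\exp(\Theta(\sqrt{\ln n}))$, which exceeds every power of $\ln n$. Learning with $N$ hypotheses is harder only by a constant factor as soon as $\ln N\ge W_n$. Hence no bound of the form $(\ln N+\tau)/n'$, with $n'$ independent of $N$, has the right order.
\end{example}

\begin{example}[Smooth Regression]
Let $X=[0,1]^d$ and $Y=[-1,1]$, and let $f^*$ lie in the unit ball of the H\"older space of order $s$. This ball has a $\|\cdot\|_\infty$-net of radius $\rho$ with $\ln N=O(\rho^{-d/s})$. Run least squares ERM on the net with $\rho=n^{-s/(2s+d)}$. Theorem \ref{thm:oracle} with $p=0$ bounds the excess risk by
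\[
O\bigl(n^{-2s/(2s+d)}+\tau n^{-1+o(1)}\bigr).
\]
So the exact i.i.d.\ minimax rate is attained for every $\phi$-mixing process and every input distribution.
\end{example}

\begin{example}[SVMs]
For $\vartheta=1$, Theorem \ref{thm:oracle} differs from the i.i.d.\ case of \cite[Theorem 1]{HFSS} only by constants and the additive term $\tau n^{-1+o(1)}$. The rates derived from that theorem in \cite[Examples 2--5]{HFSS}, for generic, Sobolev and Gaussian kernels, all have exponents below $1$. They therefore carry over to every $\phi$-mixing process, with the i.i.d.\ choice of parameters.
\end{example}

\section{Conclusions}\label{sec:concl}

We have shown that a $\phi$-mixing sample has two effective sizes. The size that controls capacity is $n$, whatever the rate. The size that controls confidence can be smaller by a superlogarithmic factor, for every learning method. Some gaps remain. We have not identified the constant in front of $\Lambda_n$. When $\Lambda_n=o(\ln\ln n)$, the factor $(\ln n)^K$ in $W_n$ is not matched by our lower bound. We also do not know whether the second logarithm in Theorem \ref{thm:infinite}(b) is needed.

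\appendix
\section*{Appendix}

We first outline the argument. A stopping time shows that the conditional drift of a sum is at most of order $\phi$ times its standard deviation, apart from a term for its jumps. Applying this to many time scales at once bounds the variance inflation of one function. Applying it to many orthonormal functions at once shows that their average inflation is bounded, which is Theorem \ref{thm:rank}. The other upper bounds follow from this, from chaining, and from a counting lemma.

Put $S_I(h)=\sum_{t\in I}(h(Z_t)-Ph)$ and $S_m=S_{\{1,\dots,m\}}$. For scalar or vector-valued $h$, let
\[
v_n(h)=\max_{m\le n}\|S_m(h)\|_2/\sqrt m .
\]
By binary expansion of $m$, restricting this maximum to powers of two changes it by at most an absolute factor.

Until the end of the proof of Theorem \ref{thm:infinite} we assume $\phi(1)\le10^{-4}$, and all constants are absolute. We prove each bound for every fixed $m\le n$. The general case follows by splitting time into residue classes modulo $m_0$ and replacing $\tau$ by $\tau+\ln m_0$. Indeed, the resulting subsequences have a common law, and their coefficients are at most $\min\{\bphi(k),10^{-4}\}$.

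\subsection*{Conditional Estimates}

\begin{lem}\label{lem:drift}
Let $\zeta_t=g_t(Z_t)$, $1\le t\le N$, be centered Euclidean vectors with $|\zeta_t|\le b$ and $\|\sum_{t\in I}\zeta_t\|_2\le s$ for all intervals $I$. Their sum $S$ satisfies

(a) $|\E[S|\cA_0]|\le10\phi(m)s+2mb$ for every $m\ge1$;

(b) $\E[\exp(c|S|/(s+b))\,|\,\cA_0]\le2$.
\end{lem}

\begin{proof}
Put $M_t=\E[\sum_{u>t}\zeta_u|\cA_t]$ and $D=\max_{0\le t\le N}\|M_t\|_\infty<\infty$. Fix $t$. If $t+m>N$, then $|M_t|\le mb$. Otherwise let $R_u=\zeta_{t+m}+\dots+\zeta_u$, and let $E$ be the event that $|R_u|>D+4s$ for some $u$. Let $T$ be the first such $u$, with $T=N$ outside $E$.

The process $R_u+M_u=\E[R_N|\cA_u]$ is a martingale, and on $E$ its norm at time $T$ exceeds $4s$. Doob's inequality gives $\mu(E)\le1/16$. Both $E$ and $R_T$ depend only on $(Z_u)_{u\ge t+m}$, and $|R_T|\le D+4s+b$. Hence
\[
\mu(E|\cA_t)\le\tfrac1{16}+\phi(m),\qquad|\E[R_T|\cA_t]-\E R_T|\le2\phi(m)(D+4s+b).
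\]
Moreover, $|M_T|\le D\eins_E$. By optional stopping, $\E[R_N|\cA_t]=\E[R_T+M_T|\cA_t]$ and $\E(R_T+M_T)=0$. Subtracting yields
\[
|M_t|\le mb+2\phi(m)(D+4s+b)+D\bigl(\tfrac18+\phi(m)\bigr).
\]
Maximizing over $t$ and solving for $D$ gives $D\le10\phi(m)s+2mb$, which proves (a).

For $m=1$ we get $D\le s+2b$. So, given $\cA_t$, the partial sums starting after $t$ exceed $5s+2b$ in norm with probability at most $1/8$. Restarting at each exceedance gives $\mu(|S|>k(5s+3b)\,|\,\cA_0)\le8^{-k}$ for $k\ge1$, and (b) follows.
\end{proof}

\begin{lem}\label{lem:pos}
Let $\zeta_t=g_t(Z_t)\ge0$ and $T=\zeta_1+\dots+\zeta_N$.

(a) For $1\le p\le3$, we have $\E T^p\le C\bigl((\E T)^p+\sum_t\E\zeta_t^p\bigr)$.

(b) If $g_t=g\le1$ for all $t$, then $\E[e^{cT}|\cA_0]\le2e^{NPg}$.
\end{lem}

\begin{proof}
(a) We may assume that the right-hand side is finite. Stopping when the partial sum first exceeds $x/2$ gives
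\[
\mu(T>x)\le\mu(\max_t\zeta_t>x/4)+\mu(T>x/2)\bigl(\phi(1)+4\E T/x\bigr).
\]
For $x\ge128\,\E T$, the last bracket is at most $1/16$. Integrate against $px^{p-1}dx$ and absorb $2^p\E T^p/16$ into the left-hand side.

(b) We may assume $Pg>0$. Cut time into at most $1+NPg$ blocks of length at most $\lceil1/Pg\rceil$. Each block sum has mean at most $2$. At any time, the rest of the block therefore exceeds $32$ with conditional probability at most $1/8$. Restarting as above shows that a block sum $T'$ satisfies $\E[e^{cT'}|\text{past}]\le2$. Multiply over the blocks.
\end{proof}

We will use the conditional bounds with functions that depend on an $\cA_0$-measurable parameter. This is immediate if the parameter takes countably many values. It follows by approximation if the functions depend linearly on a finite-dimensional parameter. No other case occurs.

\begin{lem}\label{lem:bern}
If $\|h\|_\infty\le B$, $m\le n$ and $x\ge1$, then $|S_m(h)|\le C(v_n(h)\sqrt{nx}+Bx)$ with probability at least $1-e^{-x}$.
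\end{lem}

\begin{proof}
This is trivial for $x\ge n$. Otherwise use at most $2x$ blocks of length at most $2n/x$. Lemma \ref{lem:drift}(b) with $s=v_n(h)\sqrt{2n/x}$ and $b=2B$ gives $\E\exp(c|S_m(h)|/(s+b))\le4^x$. Apply Markov's inequality.
\end{proof}

\subsection*{Proofs of Theorems \ref{thm:rank} and \ref{thm:finite}}

\begin{lem}\label{lem:scalar}
For real $h\in L_2(P)$, we have $v_n(h)\le G_n\|h\|_2$, where $G_n=C(\ln n)e^{C\Lambda_n}\ge1$.
\end{lem}

\begin{proof}
\textbf{Separation of Scales.} Put $s_j=\|S_{2^j}(h)\|_2$. Adjacent blocks have correlation at most $2\sqrt{\phi(1)}\le0.02$ in absolute value \cite{Bradley}. Hence $2^{0.4}s_j\le s_{j+1}\le2^{0.6}s_j$. We claim that, for intervals with $|I_j|\le2^j$ and real $u_j$,
\begin{equation}\label{orth}
\Bigl\|\sum_ju_jS_{I_j}(h)\Bigr\|_2^2\le C\sum_ju_j^2s_j^2 .
\end{equation}
Let $\nu$ be the spectral measure of $(h(Z_t)-Ph)_t$ on $[-\pi,\pi]$. For $|\lambda|\le\pi2^{-l}$ we have $|\sum_{t=1}^{2^l}e^{it\lambda}|\ge2^{l-1}$. So $\nu(|\lambda|\le\pi2^{-l})^{1/2}\le2^{1-l}s_l$, and in particular $\nu(\{0\})=0$. On the band $\pi2^{-l-1}<|\lambda|\le\pi2^{-l}$, the function $\sum_{t\in I_j}e^{it\lambda}$ is bounded by $2^{1+\min(j,l)}$. Its $L_2(\nu)$-norm on this band is thus at most $4\cdot2^{-0.4|j-l|}s_j$. The triangle inequality on each band and Young's convolution inequality give \eqref{orth}.

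\textbf{Bounded Functions.} Suppose that $|h|\le1$ and that $h$ vanishes outside a set of probability $q>0$. Choose $j_0$ with $2^{j_0}\le1/q<2^{j_0+1}$. Lemma \ref{lem:pos}(a) gives $s_j^2\le C2^jq$ for $j\le j_0$. For $i\ge0$, put $w_i^2=s_{j_0+i}^2+2^i$. Let $U_i$ and $V_i$ be the centered sums over $(-2^{j_0+i},0]$ and $(0,2^{j_0+i}]$, divided by $w_i$. Then
\[
w_0\le C,\qquad w_{i+1}^2=2w_i^2(1+\E U_iV_i),\qquad\E U_i^2=\E V_i^2\le1 .
\]
Let $k\ge4$ be a power of two, $k\le k'<2k$, and $U=(U_k,\dots,U_{k'})$. Given $\cA_0$, apply Lemma \ref{lem:drift}(a) to $\sum_{i=k}^{k'}U_iV_i$ with $m=2^{k/4}$. We may take $s=C|U|$ by \eqref{orth}, and $b=C2^{-k/2}|U|$. Since $\E|U|\le\sqrt k$,
\[
\sum_{i=k}^{k'}\E U_iV_i\le C\sqrt k\bigl(\bphi(2^{k/4})+2^{-k/4}\bigr)\le C\sum_{2^{k/8}<l\le2^{k/4}}\frac{\bphi(l)}{l\sqrt{\ln l}}+C\sqrt k\,2^{-k/4}.
\]
Summing over $k$ and using $1+x\le e^x$, we obtain $s_j^2\le C2^jqe^{C\Lambda_n}$ whenever $2^j\le n$.

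\textbf{General Functions.} Let $\|h\|_2=1$. Split $h$ according to $|h|\le1$, to $2^a<|h|\le2^{a+1}$ for integers $0\le a<\log_2n$, and to the remaining values. By the previous step and Chebyshev's inequality, each bounded piece has $v_n\le Ce^{C\Lambda_n}$. The last piece has $L_1$-norm at most $1/n$, so it has $v_n\le C$ by Lemma \ref{lem:pos}(a).
\end{proof}

The next lemma is the core of the upper bounds. It says that a vector-valued function whose variance is spread over many directions suffers only a constant inflation. Let $J=\lfloor\log_2n\rfloor$.

\begin{lem}\label{lem:vector}
Let $h$ take values in $\mathbb R^q$, with $P|h|^2\le1$ and $\|\langle u,h\rangle\|_2\le|u|/(JG_n)$ for all $u\in\mathbb R^q$. Then $v_n(h)\le C_0$ for an absolute constant $C_0$.
\end{lem}

\begin{proof}
Let $\kappa$ be the larger of $1$ and the supremum of $v_n$ over all such functions. Then $\kappa\le\sqrt n$, so it suffices to prove $\kappa^2\le C\kappa$. The hypotheses are preserved under multiplication by indicators. By Lemma \ref{lem:scalar}, every truncation $g=h\eins_A$ therefore satisfies
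\begin{equation}\label{weak}
v_n(g)\le\kappa,\qquad v_n(\langle u,g\rangle)\le|u|/J .
\end{equation}

\textbf{Main Decomposition.} For $0\le j<J$, put
\[
U_j=2^{-j/2}S_{(-2^j,0]}(h),\qquad V_j=2^{-j/2}S_{(0,2^j]}(h).
\]
Let $U_j',V_j'$ be the same sums for $h\eins\{|h|\le2^{j/2}\}$, and let $U_j''=U_j-U_j'$ and $V_j''=V_j-V_j'$. By stationarity, for $k\le J$,
\begin{equation}\label{decomp}
2^{-k}\E|S_{2^k}(h)|^2=\E|S_1(h)|^2+\sum_{j<k}\E\bigl(\langle U_j,V_j'\rangle+\langle U_j',V_j''\rangle+\langle U_j'',V_j''\rangle\bigr).
\end{equation}
For all $j\ge0$, define
\[
x_{j,t}=2^{-j/2}|h(Z_t)|,\qquad\epsilon_j=\max\bigl\{2^{-j},\,2^j\E\min(x_{j,0}^3,x_{j,0}^{3/2})\bigr\}\le1 .
\]
Summing geometric series on both sides of $2^j=|h|^2$ gives $\sum_j\epsilon_j\le C$.

\textbf{A Maximal Inequality over the Scales.} We show that
\begin{equation}\label{maxU}
\bigl\|\max_{j<J}|U_j'|\bigr\|_3\le C\kappa .
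\end{equation}
Put $\beta_j=\epsilon_j^{1/3}$, and form $U_j^0$ like $U_j$ from $h\eins\{|h|\le\beta_j2^{j/2}\}$. Then $|U_j'-U_j^0|\le T_j+\E T_j$, where
\[
T_j=\sum_{-2^j<t\le0}x_{j,t}\eins\{\beta_j<x_{j,t}\le1\}.
\]
Since $\E T_j\le\epsilon_j/\beta_j^2=\beta_j$, Lemma \ref{lem:pos}(a) gives $\E T_j^3\le C\epsilon_j$. Thus $\|\max_j|U_j'-U_j^0|\|_3\le C$.

To treat $U_j^0$, let $\delta_j=\max\{\beta_j,1/J\}$, so that $\sum_{j<J}\delta_j^3\le C$. Let $\ell$ be the largest power of two not exceeding $\delta_j^{-1/2}$. It divides $2^j$ because $\epsilon_j\ge2^{-j}$. Cut $(-2^j,0]$ into $\ell$ equal blocks and write $U_j^0=\ell^{-1/2}\sum_{i\le\ell}H_i$, where $H_i$ is the $i$-th block sum divided by the square root of the block length. Let $\E_i$ denote conditional expectation given the past before block $i$. The summands of $H_i$ are bounded by $2\beta_j\sqrt\ell\le2$. Hence Lemma \ref{lem:drift}(b) and \eqref{weak} give, for $u$ determined by that past,
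\[
(\E_i|H_i|^{24})^{1/24}\le C\kappa,\qquad(\E_i|\langle u,H_i\rangle|^{12})^{1/12}\le C|u|\delta_j\sqrt\ell .
\]
Now expand
\[
|U_j^0|^2=\frac1\ell\sum_i\E_i|H_i|^2+\frac1\ell\sum_i\bigl(|H_i|^2-\E_i|H_i|^2\bigr)+\frac2\ell\sum_{i<i'}\langle H_i,H_{i'}\rangle .
\]
The first term is at most $C\kappa^2$. By Burkholder's inequality, the second has $L_{12}$-norm at most $C\kappa^2\ell^{-1/2}$. The third has $L_{12}$-norm at most $C\kappa\delta_j\ell^{3/2}$. Both norms are at most $C\kappa^2\delta_j^{1/4}$, and so
\[
\sum_{j<J}\E\bigl(|U_j^0|^2-C\kappa^2\bigr)_+^{12}\le C\kappa^{24}\sum_{j<J}\delta_j^3\le C\kappa^{24}.
\]
This proves \eqref{maxU}.

\textbf{Estimating the First Term.} We have $\E|U_j''|\le2\epsilon_j$. By \eqref{maxU}, the variable $U^*=\max_{j<J}|U_j|$ thus satisfies $\E U^*\le C\kappa$. Given $\cA_0$, the sum $\sum_{j<k}\langle U_j,V_j'\rangle$ is of the form treated in Lemma \ref{lem:drift}. By \eqref{weak}, we may take $s=\sum_j|U_j|/J\le U^*$. We may also take $b=CU^*$, because $\sum_jx_{j,t}\eins\{x_{j,t}\le1\}\le4$. Part (a) of that lemma with $m=1$ gives
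\[
\sum_{j<k}\E\langle U_j,V_j'\rangle\le C\E U^*\le C\kappa .
\]

\textbf{Estimating the Second Term.} We have $\sum_j|V_j''|\le T+\E T$, where
\[
T=\sum_{t\ge1}\zeta_t,\qquad\zeta_t=\sum_{j<J:\,2^j\ge t}x_{j,t}\eins\{x_{j,t}>1\}.
\]
Each $\zeta_t$ is at most four times its largest summand. Therefore both $\E T$ and $\sum_t\E\zeta_t^{3/2}$ are at most $C\sum_j\epsilon_j$, and Lemma \ref{lem:pos}(a) gives $\|T\|_{3/2}\le C$. By H\"older's inequality and \eqref{maxU}, we get $\sum_{j<k}\E\langle U_j',V_j''\rangle\le C\kappa$.

\textbf{Estimating the Third Term.} Write $y_t=|h(Z_t)|$. Centering subtracts a squared norm, and at most $l$ pairs of times across the origin have lag $l$. Hence
\[
\E\langle U_j'',V_j''\rangle\le\sum_{1\le l<2^{j+1}}l2^{-j}\,\E\bigl[y_0y_l\eins\{\min(y_0,y_l)>2^{j/2}\}\bigr].
\]
For fixed $l$, the weights $l2^{-j}$ sum to at most $4$. Split the expectation according to the integer $a$ with $2^{a/2}<\min(y_0,y_l)\le2^{(a+1)/2}$. Only $a\ge j$ contributes, and then $l<2^{a+1}$. Put
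\[
Q_a=\sum_{t=1}^{2^{a+2}}x_{a,t}\eins\{1<x_{a,t}\le\sqrt2\},\qquad R_a=\sum_{t=1}^{2^{a+2}}x_{a,t}\eins\{x_{a,t}>1\}.
\]
In $Q_aR_a$, every lag $l<2^{a+1}$ occurs at least $2^{a+1}$ times in each order. Together with Lemma \ref{lem:pos}(a), this gives
\[
\sum_{j<k}\E\langle U_j'',V_j''\rangle\le2\sum_{a\ge0}\|Q_a\|_3\|R_a\|_{3/2}\le C\sum_{a\ge0}\epsilon_a^{1/3}\epsilon_a^{2/3}\le C .
\]
Inserting the three estimates into \eqref{decomp} yields $v_n(h)^2\le C\kappa$, and hence $\kappa^2\le C\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
Let $q=\lceil(JG_n)^2\rceil$, and let $m\le n$ be a power of two. There cannot be $q$ orthonormal functions $h_i$ with $\|S_m(h_i)\|_2>C_0\sqrt m$, since $q^{-1/2}(h_1,\dots,h_q)$ would contradict Lemma \ref{lem:vector}. Take a maximal orthonormal family with this property. Every $h$ orthogonal to it satisfies $\|S_m(h)\|_2\le C_0\sqrt m\|h\|_2$. Let $\Pi$ project onto the span of these $J+1$ families. Its rank is at most $(J+1)q$, and by Lemma \ref{lem:scalar},
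\begin{equation}\label{struct}
v_n(h)\le C\|h\|_2+G_n\|\Pi h\|_2 .
\end{equation}
We now fix $K$ in \eqref{neff} so large that $G_n^2(J+1)q\ln(1+2G_n)\le CW_n$. The theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Let $\cH_0\subset\cH$ be a maximal subset whose projections under $\Pi$ are more than $\sigma/G_n$ apart. Comparing volumes gives $\ln|\cH_0|\le(J+1)q\ln(1+2G_n)$. By \eqref{struct}, each $h\in\cH$ has a representative $h_0\in\cH_0$ with $v_n(h-h_0)\le C\sigma$, while $v_n(h_0)\le G_n\sigma$. Apply Lemma \ref{lem:bern} to the differences with $x=\tau+\ln(2|\cH|)$, and to the representatives with $x=\tau+\ln(2|\cH_0|)$. For each $m\le n$, with probability at least $1-e^{-\tau}$,
\begin{equation}\label{finite}
\max_{h\in\cH}|S_m(h)|\le C\sigma\sqrt{n(\ln|\cH|+\tau W_n)}+CB(\ln|\cH|+\tau).
\end{equation}
This is the assertion.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:infinite}}

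The following lemma takes the place of symmetrization.

\begin{lem}\label{lem:count}
Let $\cS$ be a finite class of sets and $R\in[1,n]$, with $\E\max_{A\in\cS}\sum_{t\le n}\eins_A(Z_t')\le R$. For $m\le n$ and $\tau\ge1$, with probability at least $1-e^{-\tau}$,
\[
\max_{A\in\cS}\sum_{t=1}^m\eins_A(Z_t)\le C\bigl(R\ln(en/R)+\tau\bigr).
\]
\end{lem}

\begin{proof}
\textbf{A Potential.} Let $e(z)=(\eins_A(z))_{A\in\cS}$. For $x\in\mathbb N_0^\cS$, put
\[
\Psi(x)=\E\max_A\Bigl(x_A+\sum_{t=1}^{n-1}\eins_A(Z_t')\Bigr),\qquad g_x(z)=\Psi(x+e(z))-\Psi(x)\in[0,1].
\]
Let $A^*$ maximize $x_A+\sum_{t=1}^n\eins_A(Z_t')$, with ties broken in a fixed order. Then $A^*$ is a symmetric function of $Z_1',\dots,Z_n'$, and therefore
\[
Pg_x\le\E\eins_{A^*}(Z_n')=\frac1n\E\sum_{t=1}^n\eins_{A^*}(Z_t')\le\frac Rn .
\]

\textbf{Selecting Few Times.} For $I\subset\{1,\dots,m\}$, put
\[
x_t^I=\sum_{u\in I,\,u<t}e(Z_u),\qquad T_I=\sum_{t=1}^mg_{x_t^I}(Z_t).
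\]
Given $A$ and the sample, build $I$ in the order of time, including $t$ exactly when $Z_t\in A$ and $g_{x_t^I}(Z_t)<1/2$. Each inclusion raises the $A$-coordinate by $1$ and $\Psi$ by less than $1/2$. Thus $|I|\le\Psi(x^I_{m+1})\le R+|I|/2$, that is, $|I|\le2R$. Every other visit to $A$ contributes at least $1/2$ to $T_I$. Hence
\[
\max_A\sum_{t=1}^m\eins_A(Z_t)\le2R+2\max_{|I|\le2R}T_I .
\]

\textbf{The Union Bound.} Fix a deterministic $I$ with $|I|\le2R$, and cut time after each of its elements. On each of the at most $2R+1$ intervals, $x_t^I$ is constant and determined by the preceding observations. Lemma \ref{lem:pos}(b) gives $\E e^{cT_I}\le2^{2R+1}e^R$. There are at most $(en/R)^{2R}$ such sets $I$, and Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:infinite}]
By monotone convergence, we may assume that the classes are finite.

\textbf{VC Classes.} Put $D=d+\tau W_n$. We may assume $D\le n$. By \cite{Haussler}, the class $\cS$ has a $4^{-k}$-net for the distance $P(A\triangle A')$ with at most $e^{Cd(k+1)}$ elements. Let $\pi_kA$ be a nearest element of this net, and let $k_1$ be the least $k\ge0$ with $4^{-k}\le D/n$. Write $\eins_{\pi_{k_1}A}$ as $\eins_{\pi_0A}$ plus the successive differences. The $k$-th term ranges over at most $e^{Cd(k+1)}$ functions with $\sigma\le C2^{-k}$ and $B=1$. Applying \eqref{finite} with confidence parameter $(k+2)\tau$, we obtain
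\[
\max_A|S_m(\eins_{\pi_{k_1}A})|\le C\sum_{k=0}^{k_1}\Bigl(2^{-k}\sqrt{(k+2)nD}+(k+2)D\Bigr)\le C\sqrt{nD}+CD\ln^2\frac{en}D .
\]
The sets $A\triangle\pi_{k_1}A$ have probability at most $D/n$, and their growth function is at most the square of that of $\cS$. By the i.i.d.\ relative deviation inequality \cite[Theorem 5.1]{BBL}, their maximal count in an i.i.d.\ sample has expectation at most $C(D+d\ln(en/d))$. So Lemma \ref{lem:count} applies with $R=\min\{n,CD\ln(en/D)\}$ and confidence parameter $2\tau$. It gives
\[
\max_A|S_m(\eins_A-\eins_{\pi_{k_1}A})|\le CD\ln^2(en/D).
\]
Finally, $D\ln^2(en/D)\le C\sqrt{nD}$, and the failure probabilities sum to at most $e^{-\tau}$.

\textbf{Arbitrary Classes.} Put $R=\E\max_h|\sum_{t\le n}h(Z_t')|$. We use the decomposition theorem for i.i.d.\ empirical processes \cite[Theorem 6.8.3]{Talagrand}, which rests on \cite{BM}. It writes each $h\in\cH$ as $h_1+h_2$, with $h_1$ in a class $\cH_1\ni0$, such that
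\[
\sqrt n\,\gamma_2(\cH_1,\|\cdot\|_2)+\gamma_1(\cH_1,\|\cdot\|_\infty)\le CR,\qquad\E\max_h\sum_{t\le n}|h_2(Z_t')|\le CR .
\]
Here $\gamma_1,\gamma_2$ are the generic chaining functionals. In particular, $\|h_1\|_\infty\le CR$. Put $\Delta_k(g)=\sqrt{n2^k}\|g\|_2+2^k\|g\|_\infty$. A common refinement of the two admissible sequences gives maps $\pi_k$ on $\cH$, each with at most $2^{2^k}$ values, such that $\sum_k\Delta_k(h_1-\pi_kh)\le CR$ for all $h$.

Let $k_0$ be the least integer with $2^{k_0}\ge W_n$, and let $x\ge1$. For each $k\ge k_0$, apply \eqref{finite} with $\tau=x2^{k-k_0}$ to the functions $g/\Delta_k(g)$, where $g=\pi_{k+1}h-\pi_kh\ne0$. With probability at least $1-2e^{-x}$, all these $g$ satisfy $|S_m(g)|\le Cx\Delta_k(g)$. Hence $\E\max_h|S_m(h_1-\pi_{k_0}h)|\le CR$.

Next, $|h_2|\le b:=B+CR$, so
\[
|h_2|\le\frac bn+\sum_a2a\eins\{|h_2|>a\},\qquad a\in\{b2^{-i}:1\le i\le\lceil\log_2n\rceil\}.
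\]
By Lemma \ref{lem:count}, the expected maximal number of visits to the sets $\{|h_2|>a\}$ is at most $C(1+R/a)\ln n$. Since also $nP|h_2|\le CR$, we arrive at
\[
\E\max_h|S_m(h-\pi_{k_0}h)|\le C(R\ln^2n+B\ln n).
\]
Choose one representative $h^\circ\in\cH$ in each fibre of $\pi_{k_0}$. Then $h=h^\circ+(h-\pi_{k_0}h)-(h^\circ-\pi_{k_0}h^\circ)$. There are at most $4^{W_n}$ representatives, so \eqref{finite} gives $\E\max|S_m(h^\circ)|\le C(\sigma\sqrt{nW_n}+BW_n)$. This proves (b).
\end{proof}

\subsection*{Proof of Theorem \ref{thm:example}}

\begin{proof}
\textbf{The Construction.} Let $a_1,\dots,a_J\in[0,1/10]$, where $J$ and the $a_j$ are chosen below. Let $(\xi_t^J)_{t\in\mathbb Z}$ be i.i.d.\ normal with mean $\theta$ and variance $1$. For $j=J,\dots,1$, define
\[
D_t^j=a_j2^{-j/2}\tanh\Bigl(2^{-j/2}\sum_{s=1}^{2^j}\xi_{t-s}^j\Bigr),\qquad\xi_t^{j-1}=\xi_t^j+D_t^j .
\]
The observed process is $Y_t=\operatorname{sign}\xi_t^0$. It is stationary.

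\textbf{The Influence of the Past.} Fix $0\le i\le J$ and $N\ge1$. Let $Q_{\theta,\omega}$ be the law of $(\xi_1^i,\dots,\xi_N^i)$ given $(\xi_t^J)_{t\le0}=\omega$. We claim that the Kullback--Leibler divergence satisfies
\begin{equation}\label{KL}
\mathrm{KL}(Q_{\theta,\omega}\|Q_{\theta',\omega'})\le N(\theta-\theta')^2+C_1\sum_{j>i}a_j^2
\end{equation}
for all $\omega,\omega'$, with an absolute constant $C_1$.

We have $\xi_t^i=\xi_t^J+\sum_{j>i}D_t^j$, and $D_t^j$ depends only on earlier times. So $\omega$ and a path $x$ of $\xi^i$ determine all $D_t^j=D_t^j(\omega,x)$, $j>i$, by a recursion that does not involve $\theta$. Under $Q_{\theta,\omega}$, the coordinate $x_t$ is conditionally normal with mean $\theta+\sum_{j>i}D_t^j(\omega,x)$ and variance $1$.

Fix $x$ and put $\Delta_t^j=D_t^j(\omega,x)-D_t^j(\omega',x)$, so that $|\Delta_t^j|\le2a_j2^{-j/2}$. At positive times, the two versions of $\xi_t^j=x_t-\sum_{i<l\le j}D_t^l$ differ by at most $\sum_{i<l\le j}|\Delta_t^l|$. Hence, for $t>2^j$,
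\[
|\Delta_t^j|\le a_j2^{-j}\sum_{s=1}^{2^j}\sum_{i<l\le j}|\Delta_{t-s}^l| .
\]
The numbers $e_j=2^{-j/2}\sum_{t=1}^N|\Delta_t^j|$ therefore satisfy
\[
e_j\le2a_j+a_j\sum_{i<l\le j}2^{(l-j)/2}e_l\le a_j\bigl(2+4\max_le_l\bigr).
\]
This gives first $\max_le_l\le1/3$ and then $e_j\le4a_j$. For $l\le j$, it follows that $\sum_t|\Delta_t^l\Delta_t^j|\le8a_la_j2^{(l-j)/2}$. Consequently, $\sum_t(\sum_j\Delta_t^j)^2\le C_1\sum_{j>i}a_j^2$. By the chain rule, the divergence equals $\frac12\E\sum_t(\theta-\theta'+\sum_j\Delta_t^j)^2$, and \eqref{KL} follows.

\textbf{The Mixing Rate.} The variable $Y_t$ is a function of $\xi_s^i$ for $t-2^{i+1}+2\le s\le t$. Use \eqref{KL} with $\theta=\theta'$, apply Pinsker's inequality, average over $\omega'$, and let $N\to\infty$. This shows that $(Y_t)$ has
\begin{equation}\label{phirate}
\phi(k)\le\Bigl(C_1\sum_{j>i}a_j^2\Bigr)^{1/2}\qquad\text{for }k\ge2^{i+1}-1 .
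\end{equation}
Put $N_\ell=2^{2^{\ell+1}}$. Let $\ell_1$ be the largest $\ell$ with $N_\ell\le\sqrt n$, and let $J=2^{\ell_1+1}-1$. Set $b_\ell=\bphi(N_\ell)$ for $0\le\ell\le\ell_1$, and $b_{\ell_1+1}=0$. With $c_0=\min\{1/10,(16C_1)^{-1/2}\}$, define
\[
a_j=c_0(b_\ell-b_{\ell+1})2^{-\ell/2}\qquad\text{for }2^\ell\le j<2^{\ell+1}.
\]
Then $(\sum_{j\ge2^\ell}a_j^2)^{1/2}\le c_0b_\ell$. Given $k$, let $i$ be the largest integer with $2^{i+1}-1\le k$. If $i\ge J$, then $\phi(k)=0$. Otherwise $2^\ell\le i+1<2^{\ell+1}$ for some $\ell\le\ell_1$. In that case $k<2^{i+2}\le N_\ell$, and \eqref{phirate} gives $\phi(k)\le b_\ell\le\bphi(k)$. So the process lies in $\cM(\bphi)$ for every $\theta$.

Summation by parts gives $\sum_ja_j\ge\frac{c_0}4\sum_{\ell\le\ell_1}b_\ell2^{\ell/2}$. The terms of $\Lambda_n$ with $N_\ell<k\le N_{\ell+2}$ sum to at most $5b_\ell2^{\ell/2}$. Since $N_0=4$ and $n<N_{\ell_1+2}$, we conclude that
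\begin{equation}\label{suma}
\sum_ja_j\ge c(\Lambda_n-2).
\end{equation}

\textbf{Amplification of the Mean.} Let $\theta=\frac18\sqrt{\tau/n}$, so that $\theta2^{J/2}\le1/8$. Build the processes for $\theta$ and $-\theta$ from the same standard normal variables, and let $G_t^j$ be the difference of their values $\xi_t^j$. Then $G_t^J=2\theta$. All $G_t^j$ are bounded, and by monotonicity they are at least $2\theta$.

Let $A_t^\pm$ be the two arguments of $\tanh$ at level $j$. Then
\[
\E|A_t^\pm|\le1+\theta2^{j/2}+\sum_{l>j}a_l2^{(j-l)/2}\le2 .
\]
For $u\ge v$, we have $\tanh u-\tanh v=\sinh(u-v)/(\cosh u\cosh v)\ge(u-v)e^{-|u|-|v|}$. Therefore
\[
G_t^{j-1}\ge G_t^j+a_je^{-|A_t^+|-|A_t^-|}\,2^{-j}\sum_{s=1}^{2^j}G_{t-s}^j .
\]
The geometric mean $\mathcal G(U)=\exp\E\ln U$ is multiplicative. It is also superadditive, by Jensen's inequality applied to $U/(U+U')$ and $U'/(U+U')$. Stationarity thus gives $\mathcal G(G_0^{j-1})\ge(1+e^{-4}a_j)\mathcal G(G_0^j)$. By \eqref{suma},
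\[
\E G_0^0\ge\mathcal G(G_0^0)\ge c\theta e^{c\Lambda_n}.
\]
Given the past, the two versions of $\xi_0^0$ are normal with variance $1$. Their means lie in $[-1,1]$ and differ by $G_0^0$. Hence the two values of $\E Y_0$ differ by at least $c\E G_0^0$. By symmetry they are $\pm\eta$, and $\eta^2\ge c\tau e^{c\Lambda_n}/n$.

\textbf{Indistinguishability.} Take $i=0$ and $N=n$ in \eqref{KL}. By joint convexity and data processing, the two laws of $(Y_1,\dots,Y_n)$ have divergence at most $4n\theta^2+C_1c_0^2\le\tau/8$. By \cite[Theorem 2.2]{Tsybakov}, every test errs under one of them with probability at least $\frac14e^{-\tau/8}$. For $\tau\ge2$, this exceeds $e^{-\tau}$.
\end{proof}

\subsection*{Proofs of Theorems \ref{thm:oracle} and \ref{thm:minimax}}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
We use peeling, as in \cite{HFSS}. Let $u$ be the bracket in \eqref{radius}. For $k\ge0$, take a $2\varepsilon$-net inside $\cF_{2^kr}$ whose cardinality has logarithm at most $2^k\varphi(\varepsilon)r^p$. Apply Theorem \ref{thm:finite} to the corresponding functions $h_f$, with $\sigma^2=V(2^kr)^\vartheta$, $B=1$ and confidence parameter $(k+2)\tau$. If the constant in \eqref{radius} is large enough, the deviations on this net are at most
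\[
C2^k\bigl(\sqrt{Vr^\vartheta u}+u\bigr)\le2^kr/4 .
\]
For $f\in\cF$, choose the least $k$ with $\Gamma(f)\le2^kr$. The Lipschitz property then gives
\begin{equation}\label{ratio}
|P_nh_f-Ph_f|\le\Gamma(f)/2+r/4+4\varepsilon,\qquad f\in\cF .
\end{equation}
The function $g_0=L\circ f_0-L\circ\widehat f_0$ takes values in $[0,B_0]$. Lemma \ref{lem:pos}(b), applied to each residue class, gives $P_ng_0\le C(Pg_0+B_0\tau/n)$ with probability at least $1-e^{-2\tau}$. All failure probabilities together are at most $e^{-\tau}$.

By definition, $\Upsilon(f_D)+P_nh_{f_D}\le\Upsilon(f_0)+P_nh_{f_0}+P_ng_0+\delta$. Using \eqref{ratio} on both sides, we obtain
\[
\tfrac12\Gamma(f_D)\le\tfrac32\Gamma(f_0)+P_ng_0+\delta+r/2+8\varepsilon .
\]
Since $\Gamma(f_0)+Pg_0=\Upsilon(f_0)+\cR(f_0)-\cR^*$, the assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
\textbf{Upper Bounds.} For (a), apply Theorem \ref{thm:infinite}(a) to the sets $\{(x,y):f(x)\ne y\}$, which have VC dimension $d$. For (b), apply Theorem \ref{thm:oracle} with $\Upsilon=0$, $\delta=0$, $p=0$, $\varphi=\ln N$, $f_0=f^*$ and $\varepsilon=r$, where $r$ gives equality in \eqref{radius}. If this $r$ exceeds $1$, the bound is trivial.

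\textbf{The Confidence Term.} Keep the input fixed at a point $x_0$, and take the labels from Theorem \ref{thm:example}. In (a), choose $x_0$ so that $\cF$ realizes both labels there. In (b), let $\cF$ consist of the constants $\pm\eta$. The sign of $f_D(x_0)$ is a test. A wrong sign costs excess risk $\eta$ in (a), and at least $\eta^2/4$ in (b).

\textbf{The Capacity Term.} This is the classical i.i.d.\ bound. Let $k=d$ in (a) and $k=\lfloor\log_2N\rfloor$ in (b). If $k<16$, the confidence term already suffices. Otherwise, draw inputs uniformly from $k$ points, shattered in case (a), and give the binary labels conditional means $\pm\eta'$, where $\eta'=c\sqrt{k/n}$. In (b), let $\cF$ consist of these $2^k$ regression functions. By the Varshamov--Gilbert lemma and \cite[Theorem 2.5]{Tsybakov}, for small $c$ every method gets at least $k/16$ signs wrong with probability at least $1/4>e^{-\tau}$, under some sign pattern. The excess risk is then at least $\eta'/16$ in (a) and $\eta'^2/64$ in (b). Taking the larger of the two lower bounds completes the proof.
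\end{proof}

\end{document}
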